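# Polynomial-Time Approximation Schemes for Min-Sum k-Clustering and Balanced k-Median in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Min-Sum k-Clustering* asks for a partition of a finite metric into $k$ clusters with the smallest total distance between points that share a cluster. In *Balanced k-Median* every cluster has a center, chosen among the input points with repetitions allowed, and a point pays its distance to the center multiplied by the size of its cluster.

We give randomized $(1+\epsilon)$-approximation algorithms for both problems in the shortest-path metrics of edge-weighted graphs that exclude a fixed minor. These include trees, graphs of bounded treewidth and planar graphs. The number $k$ is part of the input, no extra cluster is used, and no point is discarded. The running time is $f(\epsilon)$ times a polynomial whose degree depends only on the excluded minor. Earlier schemes for arbitrary $k$ took quasi-polynomial time, even on trees.

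The main step shows that points cut off from their cluster by a suitable random decomposition can move cheaply to other clusters. Summed over all distance scales, the expected loss is $O((\log^* n)^2)$ times the optimum, where the usual analysis gives $O(\log n)$.

## 1 Introduction

Many clustering objectives charge a point only for its distance to a center. In the two objectives studied here, a point also pays more when its cluster is larger. This favors balanced solutions, but it removes the property behind most clustering algorithms: a point need not belong to the nearest cluster.

The input is a connected graph $G=(V,E)$ on $n$ vertices with nonnegative edge lengths and shortest-path distance $d$, a set $X\subseteq V$ of *clients*, and an integer $k$. We must partition $X$ into at most $k$ clusters of minimum total cost. In *Min-Sum k-Clustering* (MSkC) and *Balanced k-Median* (BkM), respectively,
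$$\mathrm{cost}(C)=\sum_{\{x,y\}\subseteq C}d(x,y)\qquad\text{and}\qquad \mathrm{cost}(C)=\min_{c\in X}\;|C|\sum_{x\in C}d(x,c).$$
In particular, different BkM clusters may share a center. The optimum value is denoted by OPT.

Behsaz, Friggstad, Salavatipour and Sivakumar [4] solved BkM exactly on the line. They also gave a polynomial-time approximation scheme (PTAS) on hierarchically separated trees (HSTs) with constant separation. On arbitrary trees their scheme needs quasi-polynomial time, because clusters of $\Theta(\log n)$ different orders of size may use one edge. We obtain polynomial time for both objectives in every proper minor-closed family.

### 1.1 Related Work

MSkC goes back to Sahni and Gonzalez [23]. For general metrics, Bartal, Charikar and Raz [3] gave an $O(\epsilon^{-1}\log^{1+\epsilon}n)$-approximation for both problems, which was improved to $O(\log n)$ in [4]. Banerjee, Ostrovsky and Rabani [2] obtain a constant factor for MSkC by discarding a small fraction of the points. Metric MSkC is APX-hard [17, 10], so a PTAS must restrict either $k$ or the metric.

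For constant $k$, Fernandez de la Vega et al. [15] gave a PTAS for MSkC. Karthik et al. [19] recently reduced the time to $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$.

For arbitrary $k$, quasi-polynomial schemes for BkM on trees and doubling metrics appear in [4]. The work closest to ours is that of Naderi, Rezapour and Salavatipour [21]. They give quasi-polynomial schemes for MSkC under bounded treewidth, highway dimension or doubling dimension, and in planar and minor-free graphs. To our knowledge, no PTAS was known for either problem on trees.

Classical $k$-median has a local search PTAS in minor-free graphs [11]. Its analysis contracts the Voronoi cells of the centers. Optimal clusters for our objectives need not be connected, even on a line.

### 1.2 Results and Techniques

**Theorem 1** *For every $h$ there are a constant $c$ and a function $f$ with the following property. Given $\epsilon>0$ and an instance of MSkC or BkM of size $N$ on a $K_h$-minor-free graph, a randomized algorithm runs in time $f(\epsilon)N^c$ and, with probability at least $1/2$, returns at most $k$ clusters of total cost at most $(1+\epsilon)\mathrm{OPT}$.*

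A metric embedding alone does not give this, since planar metrics do not embed into bounded treewidth with constant expected distortion [7]. The proof has three parts.

First, we bound the damage done by random cuts (Sections 2 and 3). A client separated from its center can join a nearby cluster on its own side, unless its center is extreme for the function defining the cut. Extreme centers are far apart. After the locally heaviest ones are protected, the weight of the others telescopes over the scales. The total loss is $O((\log^*n)^2)\mathrm{OPT}$, so it suffices to cut at one scale out of every $O((\log^*n/\epsilon)^2)$.

Second, between two consecutive cuts we route distances through a narrow tree decomposition (Section 4).

Third, we solve the resulting problem by dynamic programming (Section 5). Clusters that meet in one subproblem have comparable sizes, which extends Lemma 2 of [4] beyond HSTs. Exact counts would still make the table too large, so we round them in the optimistic direction and repair the solution with random maps.

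Several ingredients have precedents. Kolliopoulos and Rao [20] reassign cut clients in Euclidean $k$-median. Removing a few centers in order to spend them later is used in [11, 9]. Our noise functions resemble Rao's embedding [22], and the choice of scales is Baker's shifting [1]. Dvořák and Lahiri [14] preserve short paths while deleting vertices to reduce treewidth.

## 2 Random Decompositions of Minor-Free Graphs

We fix $h\ge3$. Constants hidden in $O(\cdot)$ depend only on $h$, and $\epsilon$ is smaller than a suitable such constant. Logarithms are binary and balls are closed. It suffices to reach ratio $1+O(\epsilon)$ with constant probability.

### 2.1 Preprocessing and Known Tools

Instances with $\mathrm{OPT}=0$ or $n<1/\epsilon$ are solved directly. Otherwise, guess the largest distance $\delta$ that occurs in the optimal cost, so that $\delta\le \mathrm{OPT}\le n^2\delta$. Cap all edge lengths at $2n^2\delta$ and round them up to positive multiples of $\epsilon\delta/n^3$.

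The optimum grows by at most $\epsilon\delta$. A solution of new cost below $2n^2\delta$ uses no capped edge, so its original cost is no larger than its new cost. Subdividing edges preserves $K_h$-minor-freeness and increases the size polynomially. We therefore assume that **$G$ is unweighted**, and $n$ now denotes its new number of vertices.

We use three results on $K_h$-minor-free graphs. Each construction takes polynomial time, in expectation for Fact 2.

**Fact 1 ([8, Theorem 1.2])** *For every $\Delta>0$, $V$ can be partitioned into connected sets of diameter at most $\Delta$, called* tiles, *as follows. Let $H$ be obtained by contracting the tiles. For all $u,v$, the tiles of $u$ and $v$ are joined in $H$ by a path with $O(\lceil d(u,v)/\Delta\rceil)$ edges, all of whose tiles meet a shortest $u$–$v$ path of $G$.*

**Fact 2 ([16, Theorem 1])** *For every $r>0$ there is a family of vertex sets, each inducing a connected subgraph of diameter $O(r)$, such that each vertex lies in $O(1)$ sets and each ball of radius $r$ lies in some set.*

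**Fact 3 ([12], building on [13])** *For every $a\ge2$, the vertices can be partitioned into $a$ classes so that deleting any one class leaves treewidth $O(a)$.*

At *level* $i\in\mathbb Z$ we write $\Delta=2^i$ and let $H_i$ be the graph from Fact 1. It is a minor of $G$. For $i\ge-3$, apply Fact 2 to the unweighted graph $H_i$ with a large constant radius. The resulting unions of tiles are the *regions* of level $i$. For $i\le-4$ the regions are the single vertices. Thus, for an integer constant $\kappa\ge2$:

- Each region has diameter at most $\kappa\Delta$ in $G$, and its tiles induce a connected subgraph of $H_i$ of diameter at most $\kappa$.
- Each vertex lies in at most $\kappa$ regions of the level.
- Each ball of radius $10\Delta$ lies in some region of the level.

Let $J_1=\max(64,2\log\kappa)$ and $J_{q+1}=2^{J_q/8}$. Let $Q$ be the least positive integer with $J_{Q+1}>\log n$, so $Q=O(\log^*n)$. Set
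$$B=\lceil (Q/\epsilon)^2\rceil,\qquad R=2^B.$$
We only use the levels $-B-3\le i<\log n$.

### 2.2 Cells and Zones

For a region $K$ of level $i$, let $\mathrm{dep}_K(v)=\min\{10\Delta,\ d(v,V\setminus K)\}$. The *noise* of level $i$ is
$$\xi_i(v)=\sum_{j=1}^{i}\frac1{10\kappa j^2}\sum_{K\text{ of level }i-j}\alpha_{i,j,K}\,\mathrm{dep}_K(v),$$
where the coefficients $\alpha_{i,j,K}$ are uniform in $[0,1]$. The noise is 1-Lipschitz and takes values in $[0,\Delta]$. Hence $f_K=\mathrm{dep}_K+\xi_i$ is 2-Lipschitz.

Each region $K$ of level $i$ also draws a threshold $t_K$ uniformly from $[8\Delta,9\Delta]$. All choices are independent. Using $O(\log n)$ random bits for each changes our probability bounds only by constant factors.

Order the regions of each level arbitrarily. A vertex $v$ belongs to the *cell* of the first region $K$ with $f_K(v)>t_K$. One exists because some region has $\mathrm{dep}_K(v)=10\Delta$. The *zone* of $v$ is the union of the cells of all regions of the level that contain $v$. We say that $K$ *splits* $u$ and $v$ if exactly one of $f_K(u),f_K(v)$ exceeds $t_K$.

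**Lemma 1** *The following hold at every level.*

1. *The zone of $v$ consists of at most $\kappa$ cells, contains $\mathrm{ball}(v,7\Delta)$, and lies in $\mathrm{ball}(v,\kappa\Delta)$.*
2. *Vertices in different cells are split by some region. Given the noise, a fixed region splits $u,v$ with probability at most $2d(u,v)/\Delta$, and some region of the level does so with probability at most $4\kappa d(u,v)/\Delta$.*
3. *Let $v\in V$ and $\kappa\le u\le\Delta$. There is a coefficient that affects $\xi_i$ only inside $\mathrm{ball}(v,u)$ such that, given all other coefficients, $\xi_i(v)$ is uniform on an interval of length $\Omega\big(u/\log^2(2\kappa\Delta/u)\big)$.*

**Proof.** If $y$ is in the cell of $K$, then $\mathrm{dep}_K(y)>7\Delta$, so $K\supseteq\mathrm{ball}(y,7\Delta)$. This gives the first part.

If two vertices lie in the cells of different regions, the earlier region splits them. Only a region containing one of the two vertices can split them, and $f_K$ is 2-Lipschitz. This gives the second part.

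For the third, take the least $j$ with $\kappa2^{i-j}\le u$. Then $1\le j\le i$. Some region $K$ of level $i-j$ has $\mathrm{dep}_K(v)=10\cdot2^{i-j}$, and it lies in $\mathrm{ball}(v,u)$. Its coefficient moves $\xi_i(v)$ over an interval of length $2^{i-j}/(\kappa j^2)$. ■

Finally, choose $i_0$ uniformly from $\{-B-3,\dots,-4\}$. Put $i_l=i_0+lB$ and $\Delta_l=2^{i_l}$, and let $L$ be the least index with $\Delta_L\ge n$. The levels $i_0,\dots,i_{L-1}$ are the *cutting levels*. Each level is a cutting level with probability $1/B$.

## 3 A Near-Optimal Solution That Is Rarely Cut

The objects in this section depend on an optimal solution and serve only the analysis.

### 3.1 Spare Clusters

Start from an optimal solution. Repeatedly merge the two clusters whose union is cheapest, as long as the costs of these unions add up to at most $\epsilon\,\mathrm{OPT}$. Suppose $k_0$ merges are made. The resulting clustering $\mathcal Z$ has at most $k-k_0$ clusters and cost at most $(1+\epsilon)\mathrm{OPT}$.

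Cost is monotone under inclusion, so the successive union costs do not decrease. Consequently, any two clusters of $\mathcal Z$ satisfy
$$\mathrm{cost}(Z\cup Z')>\lambda:=\frac{\epsilon\,\mathrm{OPT}}{k_0+1}.\tag{1}$$

For $Z\in\mathcal Z$, let $s_Z=|Z|$, let the center $c_Z\in X$ minimize the average distance to $Z$, and let $r_Z$ be that average. For $x\in Z$ put
$$s_x=s_Z,\qquad c_x=c_Z,\qquad \ell_x=d(x,c_Z)+r_Z,\qquad w_x=s_x\ell_x.$$
The BkM cost of any set is between its MSkC cost and twice that cost. Hence $W=\sum_xw_x=O(\mathrm{OPT})$ for either objective.

For $r>0$, a cluster with $r_Z\le r$ is *$r$-large* if $6s_Z^2r>\lambda$, and *$r$-small* otherwise. A cluster with $r_Z>r$ is neither.

**Observation 1** *The centers of two $r$-small clusters are more than $r$ apart.*

Otherwise, if their sizes are $s\le s'$, their union costs at most $2s'(s'r+2sr)\le 6s'^2r\le\lambda$, contrary to (1).

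### 3.2 Markers and Leaders

For $q\le Q$ and a client $x\ne c_x$, let $u_q(x)=2^{J_q/2}\ell_x$. For a vertex $z$, let $N_q(z)$ be the set of such clients with $d(x,z)\le2u_q(x)$.

Run the following procedure separately for each $q$, until no such client remains. Choose $z$ maximizing the $w$-weight of the remaining clients in $N_q(z)$, place a *marker* of that weight at $z$, and remove these clients. The markers of all $Q$ runs have total weight at most $QW$.

**Observation 2** *If $\emptyset\ne S\subseteq N_q(z)$, then some marker of weight at least $w(S)$ lies within distance $2u_q(x)$ of some $x\in S$.*

Indeed, take the first marker of run $q$ that removes a client of $S$.

Order all markers by weight, breaking ties in a fixed way. A marker is an *$i$-leader* if no heavier marker lies within distance $5\kappa2^i$. No region of level $i$ contains two $i$-leaders, so their level-$i$ zones are disjoint. Every $(i+B)$-leader is an $i$-leader.

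From the cells of level $i$ we form two partitions. In $\mathcal P_i$, the zone of each $i$-leader is merged into one part. In $\mathcal P_i'$, this is done only for the level-$i$ zones of $(i+B)$-leaders. Define
$$\sigma_i(x,y)=\mathbf 1[\mathcal P_i\text{ separates }x,y]+\tfrac1R\,\mathbf 1[\mathcal P'_i\text{ separates }x,y],\qquad e(x,y)=\sum_{i\text{ cutting}}2^i\sigma_i(x,y).$$
The pseudometric $e$ will bound the additive error of our algorithm. The goal of this section is the following.

**Theorem 2** *Let $\beta=O(1)$. With probability at least $1/2$, there is a solution with at most $k$ clusters whose cost under $d+\beta e$ is at most $(1+O(\epsilon))\mathrm{OPT}$.*

We need a counting lemma, proved by a standard argument with nested nets.

**Lemma 2** *Let $S$ be a finite weighted set in a pseudometric space and let $p\ge1$ be an integer. For each $i$, let $E_i\subseteq S$ have pairwise distances greater than $2^{i-p}$. Suppose each $v\in E_i$ has a partner in $S$, of at least the same weight, at distance in $(2^{i-p},2^{i+p}]$. Then $\sum_i\mathrm{weight}(E_i)=O(p)\,\mathrm{weight}(S)$.*

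**Proof.** The hypotheses survive restriction to the elements of weight above any threshold. By integrating over the threshold, it suffices to prove $\sum_i|E_i|=O(p)|S|$.

Starting from $S$ at a very small scale, let $S_j$ be a maximal subset of $S_{j-1}$ with pairwise distances greater than $2^j$. Every element of $S$ is within $2^{j+1}$ of $S_j$. Fix $i$, let $\pi(v)$ be the point of $S_{i-p-2}$ nearest to $v$, and put $D_i=S_{i-p-2}\setminus S_{i+p+2}$.

Points more than $2^{i-p}$ apart have different images. So at most $|D_i|$ elements $v\in E_i$ have $\pi(v)\in D_i$. For any other $v\in E_i$, with partner $v'$, the point $\pi(v')$ differs from $\pi(v)\in S_{i+p+2}$ and is within $2^{i+p+1}$ of it. Thus $\pi(v')\in D_i$, and it determines $\pi(v)$ and hence $v$. Therefore $|E_i|\le2|D_i|$. Each point lies in at most $2p+4$ of the sets $D_i$. ■

### 3.3 The Cost of Reassigning Clients

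A client may stay in its cluster or move. Its *bill* is the cheaper of the two options:
$$b(x)=\min\Big\{s_x\,e(x,c_x),\ \ \min_{Z\in\mathcal Z}\Big[s_Z\big(d(x,c_Z)+e(x,c_Z)+r_Z\big)+\frac{\lambda}{s_Z}\Big]\Big\}.$$

**Lemma 3** $\ \mathbb E\sum_xb(x)=O(Q^2W/B)$.

**Proof.** Clients with $x=c_x$ have bill zero. We consider only the others, for which $\ell_x\ge1$.

**Step 1: Separating the levels.** Let $e_0(x,y)$ be the sum of $2^{i+1}$ over *all* levels $i$ at which some region splits $x,y$. Then $e\le e_0$. Let $m(x)$ be the second option in $b(x)$ with $e_0$ in place of $e$, and put
$$\mathrm{loss}_i(x)=\min\{s_x2^i\sigma_i(x,c_x),\ m(x)\}.$$
The bill is at most the sum of the losses over the cutting levels, and the losses do not depend on $i_0$. It is therefore enough to prove $\sum_{i,x}\mathbb E\,\mathrm{loss}_i(x)=O(Q^2W)$.

The *depth* of $x$ at level $i$ is $j=i-\log\ell_x$. Levels with $j<J_1$ contribute $O(w_x)$, by a geometric sum. At any other level, let the *index* of $x$ be the $q\le Q$ with $J_q\le j<J_{q+1}$, and write $u=u_q(x)$. For an integer $0\le g\le j/4$, write $r=2^{-g}\Delta$. Then
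$$\kappa\ell_x\le u\le r/64,\qquad u\ge j^4\ell_x.\tag{2}$$

Let $\gamma=0$ if an $(i+B)$-leader is within $2\Delta$ of $x$. Otherwise let $\gamma=1/R$ if an $i$-leader is within $2\Delta$ of $x$, and $\gamma=2$ if none is. By Lemma 1(1), $\sigma_i(x,c_x)\le\gamma$.

Call a region of level $i$ *relevant* if it contains $\mathrm{ball}(x,5\Delta)$. There are at most $\kappa$ of them. A region that splits $x,c_x$ has $f_K(x)>6\Delta$, so it is relevant. Hence $\mathrm{loss}_i(x)$ is at most the sum, over relevant $K$, of
$$L_K=\mathbf 1[K\text{ splits }x,c_x]\cdot\min\{\gamma s_x\Delta,\ m(x)\}.$$

**Step 2: Sheltered and exposed triples.** Condition on the noise of all levels. For a relevant $K$, choose the sign of $F=\pm f_K$ so that $F(x)\le F(c_x)$. The triple $(i,x,K)$ is *$g$-sheltered* if some $r$-large cluster $Z$ has $d(x,c_Z)\le r$ and satisfies one of the following:

(a) $s_Z\le2s_x$ and $F(c_Z)\le F(x)$;

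(b) $s_Z\le2^{-g}s_x$.

The triple is *$g$-exposed* if it is not $g$-sheltered and $\gamma\ge2^{-g}$. We claim that a triple that is not $g$-exposed has
$$\mathbb E L_K=O\big((g+1)2^{-g}w_x\big).\tag{3}$$

The region $K$ splits $x,c_x$ with probability at most $2\ell_x/\Delta$. So we always have $\mathbb EL_K\le2\gamma w_x$, which settles the case $\gamma<2^{-g}$.

In the sheltered case, condition on a value of $t_K$ for which $K$ splits $x,c_x$. Under (a), $K$ does not split $x,c_Z$. Under (b), $K$ contributes at most $2\Delta s_Z\le2s_xr$ to $s_Ze_0(x,c_Z)$. Let $Y$ be the value of $e_0(x,c_Z)$ when $K$ is ignored. Since $r_Z\le r$ and $\lambda/s_Z<6s_Zr$, in both cases
$$m(x)=O(s_x)(r+Y).$$
The variable $Y$ is independent of $t_K$. If $Y\ge y$, then some region of a level $i'$ with $2^{i'}>y/4$ splits $x,c_Z$. By Lemma 1(2), this has probability $O(r/y)$. Integrating gives $\mathbb E\min\{Y,\Delta\}=O((g+1)r)$, and (3) follows.

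Now take the least $g\le j/4$ for which the triple is $g$-exposed. If $g>0$, apply (3) to $g-1$. If $g=0$, use $\mathbb EL_K\le4w_x$. If there is no such $g$, apply (3) to $\lfloor j/4\rfloor$. In all cases
$$\mathbb EL_K=O(w_x)\Big(j2^{-j/4}+\sum_{g\le j/4}(g+1)2^{-g}\,\mathbf 1[(i,x,K)\text{ is $g$-exposed}]\Big).$$
The first term sums to $O(W)$ over all triples. It remains to prove, for each fixed $g$, that
$$\mathbb E\sum_{(i,x,K)\ g\text{-exposed}}w_x=O\big((g+1)^2Q^2W\big),\tag{4}$$
where the expectation is now over the noise.

**Step 3: Witnesses.** We give each $g$-exposed triple a *witness* cluster. By (2), the cluster of $x$ is $r$-small or $r$-large. If it is $r$-small, it is the witness.

Otherwise, define the *class* of $Z$ as $\lfloor\log s_Z\rfloor$. The *candidates* are the $r$-large clusters that have the same class as the cluster of $x$ and whose center is within $r$ of $x$. The witness is the candidate $Z$ minimizing $F(c_Z)$, with ties broken by a fixed order of $\mathcal Z$. The cluster of $x$ is a candidate and (a) fails, so
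$$F(c_x)-2\ell_x\le F(x)<F(c_Z)\le F(c_x).$$

Call the triple *tied* if the center of its witness lies outside $\mathrm{ball}(c_x,u)$. In that case $f_K(c_x)$ is within $2\ell_x$ of the minimum or the maximum of $f_K$ over the centers of candidates outside this ball.

The set of candidates is not random. Hence these two extreme values do not depend on the coefficient that Lemma 1(3) provides for $c_x$ and $u$. By (2), a given triple is $g$-exposed and tied with probability $O(\ell_xj^2/u)=O(j^{-2})$. Tied triples therefore contribute $O(W)$ to (4). We bound the untied triples for every outcome of the noise.

**Step 4: Witnesses are spread out.** Fix $i$ and $q$, and consider the untied $g$-exposed triples of level $i$ whose client has index $q$. For a witness $Z$, let $S_Z$ be the set of clients of the triples it witnesses. Each $x\in S_Z$ is within $2u_q(x)$ of $c_Z$. By Observation 2 and (2), there is a marker $v_Z$ of weight at least $w(S_Z)$ that lies within $r/16$ of $c_Z$ and within $\Delta$ of some client of $S_Z$.

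We claim that a set of witnesses whose centers are pairwise within $r/2$ has $O(g+1)$ members. By Observation 1, at most one is $r$-small. For each of the others, fix a triple that it witnesses. Every center of the set is within $r$ of the client of every one of these triples. This has three consequences.

- Since (b) fails, the sizes of these witnesses are within a factor $2^{g+1}$ of each other. So $O(g+1)$ classes occur.
- The region of each triple contains all the centers. So at most $\kappa$ regions occur.
- Two witnesses with the same class, region and sign would each be a candidate for the other's triple. So they coincide.

This proves the claim. It follows that, for each $Z$, only $O(g+1)$ witnesses $Z'$ have $d(v_Z,v_{Z'})\le r/8$. By greedy coloring, the family $(v_Z)$ splits into $O(g+1)$ sets, each with pairwise distances greater than $r/8$.

**Step 5: Summing over the levels.** Let $v=v_Z$. It is within $\Delta$ of a client with $\gamma\ge2^{-g}$.

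If $\gamma=2$, no $i$-leader is within $\Delta$ of $v$. Starting from $v$, we can therefore keep moving to a heavier marker, in steps of length at most $5\kappa\Delta$, until we leave $\mathrm{ball}(v,\Delta)$. If $\gamma=1/R$, then $g\ge B$, and the same holds with $(i+B)$-leaders and steps of length at most $5\kappa R\Delta$. In both cases $v$ has a heavier marker at distance in $(\Delta,6\kappa2^g\Delta]$.

For each index and each color, apply Lemma 2 to the set of all markers with $p=g+O(1)$. The markers $v_Z$ of that index and color have total weight $O((g+1)QW)$ over all levels. There are $Q$ indices and $O(g+1)$ colors, and a client has at most $\kappa$ triples per level. This proves (4). ■

**Proof of Theorem 2.** By Lemma 3, $\mathbb E\sum_xb(x)=O(\epsilon^2)\mathrm{OPT}$. So with probability at least $1/2$ we have $\sum_xb(x)<\epsilon\,\mathrm{OPT}$.

A client stays if its bill is attained by the first option. Otherwise it moves to the cluster attaining the second. Divide the clients arriving at $Z$ into groups of size $s_Z$, the last possibly smaller. The first group joins the clients that stayed in $Z$. Each other group becomes a new cluster with center $c_Z$.

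Each arrival at $Z$ has bill at least $\lambda/s_Z$. Hence the number of new clusters is at most $\sum_xb(x)/\lambda<k_0+1$, and there are at most $k$ clusters in total.

Consider a resulting cluster with center $c_Z$, stayers $S$ and arrivals $A$. Both sets have at most $s_Z$ elements. Under $d+\beta e$, its cost exceeds the $d$-cost of $S$ (with center $c_Z$, for BkM) by at most
$$|A|s_Zr_Z+2s_Z\Big(\beta\sum_{x\in S}e(x,c_Z)+\sum_{x\in A}(d+\beta e)(x,c_Z)\Big)=O\Big(\sum_{x\in S\cup A}b(x)\Big).$$
For BkM this follows by expanding the product. For MSkC, apply the triangle inequality through $c_Z$ to every term except the $d$-distances inside $S$. The $d$-costs of the sets $S$ add up to at most the cost of $\mathcal Z$. ■

## 4 Layouts

The algorithm does not know the leaders, so it must choose for itself which zones to merge. We show that these choices create only polynomially many subproblems.

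### 4.1 Blocks

The only *block* of rank $L$ is $X$. Let $\Pi$ be a block of rank $l\ge1$. Its *pieces* are its nonempty intersections with the cells and zones of level $i_{l-1}$, labeled by the region or vertex defining them. The pieces are blocks of rank $l-1$. Blocks of different ranks are regarded as different.

We write $\Delta_\Pi=\Delta_l$ for a block of rank $l$. It has diameter at most $2\kappa\Delta_\Pi$, and blocks of rank 0 are single clients.

**Observation 3** *There are $n^{O(1)}$ blocks.*

Indeed, a block of rank $l<L$ is $X\cap S_l\cap\dots\cap S_{L-1}$, where $S_j$ is a cell or zone of level $i_j$. There are $O(n)$ choices for $S_l$. For $j>l$, the set $S_l$ has diameter at most $7\Delta_j$, so by Lemma 1(1) it meets at most $\kappa$ cells of level $i_j$. Hence there are at most $2^\kappa$ choices for $S_l\cap S_j$. Finally, $L=O(\log n)$.

### 4.2 Hubs and Profiles

Fix a block $\Pi$ of rank $l\ge1$, and put $\Delta=\Delta_{l-1}$ and $H=H_{i_{l-1}}$. Choose a representative vertex in each tile; distances to a tile are measured to this vertex. Also choose a tile $q_K$ in each region $K$.

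The *site* of the piece defined by the cell of $K$ is $q_K$. The site of the piece defined by the zone of $v$ is the tile of $v$. Every client of a piece is within $\kappa\Delta$ of its site. For every two sites, fix a path given by Fact 1 for their representatives. These paths have at most $\tau=O(R)$ edges, and we take $\tau\ge\kappa$.

For the zone of $v$ and each region $K\ni v$, also fix a path of at most $\kappa$ edges inside $K$ from the site to $q_K$.

Partition the tiles into $R^3$ classes by Fact 3, and let $Y$ be one class. A zone piece is *available* if its paths to the tiles $q_K$ all avoid $Y$. Cell pieces are always available.

**Lemma 4** *For some $\omega=R^{O(R)}$, one can compute a set of tiles $\mathrm{Hub}(q)\ni q$ for every tile $q$, and a rooted binary tree $T_\Pi$ of depth $O(\log n)$ whose leaves are the available pieces, with these properties.*

1. *Every $q$–$q'$ path of $H-Y$ with at most $\tau$ edges has a tile in $\mathrm{Hub}(q)\cap\mathrm{Hub}(q')$.*
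2. *Every node has a* bag *of fewer than $\omega$ tiles. The nodes whose bags contain a given tile form a subtree. The bag of a leaf with site $q$ contains $\mathrm{Hub}(q)$.*

**Proof.** Compute a tree decomposition of $H-Y$ of width $O(R^3)$, in time $2^{O(R^9)}n$ [5]. It yields a chordal supergraph $H'$ and an order in which the earlier neighbors of each vertex form a clique of size $O(R^3)$. Add the tiles of $Y$ as isolated vertices. Let $\mathrm{Hub}(q)$ consist of the tiles reachable from $q$ by at most $\tau$ steps to earlier neighbors. It has $R^{O(R)}$ elements.

Let $p$ be the earliest tile of a path as in part 1. Take a shortest $q$–$p$ path in the subgraph of $H'$ induced by its tiles. No inner vertex is later than both its neighbors, since these would then be adjacent. So the path descends, and $p\in\mathrm{Hub}(q)$. Likewise $p\in\mathrm{Hub}(q')$.

In the decomposition of $H'$, replace each bag by the union of the hub sets of its members. For each $p$, the set $\{q:p\in\mathrm{Hub}(q)\}$ is connected in $H'$. We therefore obtain a tree decomposition of the graph in which every hub set is a clique. By [6], it can be made binary and of depth $O(\log n)$ while its bag size at most triples. Every hub set still lies in a bag. Attach the pieces through balanced binary trees of copies of these bags, and delete subtrees that contain no piece. ■

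Add to every bag one further hub $*$, which stands for a fixed client of $\Pi$. Put $A_\Pi=8\kappa\Delta_\Pi$. A *profile* at a node is a partial map $a$ from its bag to $\{\Delta,2\Delta,\dots,A_\Pi\}$ with $a(*)=A_\Pi$. A node has at most $P=(8\kappa R+1)^\omega$ profiles. Define
$$\langle a,a'\rangle=\min\{a(p)+a'(p):\ \text{both are defined at }p\}.$$

Each available piece $U$ has a profile $a_U$. For a hub $p$ of its site, $a_U(p)$ is the least multiple of $\Delta$ exceeding $\max_{x\in U}d(x,p)$; it is left undefined if this value exceeds $A_\Pi$. At the site itself the value is at most $(\kappa+1)\Delta$.

For $x\in U$ and $y\in U'$ we have $d(x,y)\le\langle a_U,a_{U'}\rangle\le2A_\Pi$. Suppose the fixed path between the two sites avoids $Y$. By Lemma 4(1), they have a common hub within $\Delta$ of a shortest path between their representatives. Its values in both profiles are at most $2\kappa R\Delta+O(\Delta)\le A_\Pi$, so
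$$\langle a_U,a_{U'}\rangle\le d(x,y)+O(\Delta).\tag{5}$$

For a block of rank 0, $T_\Pi$ is a single node with bag $\{*\}$. We put $A_\Pi=0$, and the only profile has $a(*)=0$.

### 4.3 A Good Layout Exists

**Definition 1** *A* layout *is built from the top down, starting with $X$. For each chosen block $\Pi$ of positive rank, it chooses a class $Y$ and a set of available pieces that partition $\Pi$.*

Fix a layout. For clients $x\ne y$, let $\Pi$ be the lowest chosen block containing both, and let $U,U'$ be their pieces in $\Pi$. Put $\hat d(x,y)=\langle a_U,a_{U'}\rangle$ and $\rho(x,y)=\Delta_\Pi$. Both are zero when $x=y$. Then $\rho$ is an ultrametric, and
$$\rho/R\le\hat d\le16\kappa\rho.\tag{6}$$
Let $\mathrm{OPT}(\hat d)$ be the optimum with at most $k$ clusters when $d$ is replaced by $\hat d$.

**Lemma 5** *With probability at least $1/2$, some layout has $\mathrm{OPT}(\hat d)\le(1+O(\epsilon))\mathrm{OPT}$.*

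**Proof.** Fix the cells and $i_0$. By Theorem 2, it suffices to give a random layout with $\mathbb E\,\hat d(x,y)\le d(x,y)+O(e(x,y))$ for all $x,y$.

Consider a chosen block $\Pi$ whose pieces come from level $i$. Two $(i+B)$-leaders are more than $5\kappa R\Delta$ apart, so at most one has a level-$i$ zone meeting $\Pi$. This zone is unavailable for only $O(1)$ classes. Choose $Y$ uniformly among the other classes. Then take all available zone pieces of $i$-leaders, and the cell pieces not covered by them.

Let $x,y\in\Pi$. They are separated in this step only if $\mathcal P_i'$ separates them. Let $U,U'$ be the pieces corresponding to their parts in $\mathcal P_i$. Except with probability $O(\tau/R^3)=O(R^{-2})$, both are available and the path between their sites avoids $Y$. In that case $x,y$ are separated only if $\mathcal P_i$ separates them, and (5) applies. In the exceptional case, a separation gives $\hat d(x,y)=O(R\Delta)$.

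This step therefore contributes $O(2^i\sigma_i(x,y))$ to $\mathbb E[\hat d(x,y)-d(x,y)]$. Summing over the cutting levels completes the proof. ■

## 5 Dynamic Programming over Layouts

Given a layout, make the root of $T_U$ the only child of the leaf $U$, for every chosen piece $U$. This gives a single tree of depth at most $D=O(\log^2n)$. Set
$$\theta=\frac{\epsilon^2}{\omega R},\qquad M=\Big\lceil\frac{12\,\omega P}{\theta^2}\Big\rceil,\qquad\eta=\frac{\epsilon^2}{DMR}.$$
A quantity is *tame* if it is bounded by a tower of exponentials of constant height with $B$ on top. Thus $1/\epsilon$, $R$, $\omega$, $P$ and $M$ are tame.

### 5.1 Plans

A *plan* consists of a layout and a flow of two sorts of parcels up its tree.

- A *chunk* is a nonempty collection of *seats*, each with a profile. Its *type* is the number of seats of each profile. For some power of two $\mu\le n$, these numbers must be multiples of $\mu$ with sum at most $M\mu$. A chunk with one seat is *loose*.
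- A *slot* is a vacancy in a cluster. Its type is a pair $(m,a)$, where $a$ is a profile and $m\le4n$ is a *multiplier*, that is, a positive integer of the form $\lfloor(1+\epsilon)^j\rfloor$.

Each block of rank 0 starts with one loose chunk, which holds its client. A node may perform the following operations.

1. **Pad or discard.** Create an empty chunk, or discard a slot. This is free.
2. **Merge** (MSkC only). Unite at most $M$ chunks with a possibly empty set of loose chunks whose seats together form a legal type. The result must have a legal type. The charge is the sum of $\langle a,a'\rangle$ over all pairs of seats from different chunks.
3. **Close.** For MSkC, consume a chunk with $t$ seats. For BkM, consume nothing and put $t=0$. Choose a multiplier $m\ge t$ and produce $m-t$ slots $(m,a)$, where $a$ is defined only at $*$. This is free, and it opens a cluster with center $*$.
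4. **Match.** Consume a loose chunk with profile $a$ and a slot $(m,a')$. The charge is $m\langle a,a'\rangle$.

The remaining parcels leave for the parent. Their profiles are restricted to the parent's bag, or replaced by $a_U$ if they are leaving the block $U$. Nothing may leave the root, and there may be at most $k$ close operations.

Counts are rounded on every edge. The *round* numbers are 0 and the floors and ceilings of the powers of $1+\eta$. Suppose $N$ parcels of some type leave a node of $T_\Pi$. Then a round number $N'\le8n$ of them arrive, subject to these rules.

- For chunks with $t$ seats, $N'\le N\le(1+\eta)N'$, and a *toll* of $2A_\Pi t^2(N-N')$ is charged.
- For slots, $N\le N'\le(1+\eta)N$.

The *value* of a plan is the sum of its charges and tolls. The *kind* of an operation is its name together with the types and numbers of parcels it consumes and produces. A plan is *$\Lambda$-simple* if, at every node, at most $\Lambda$ types leave and at most $\Lambda$ kinds of operation are performed.

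Rounding loses chunks and invents slots, so a plan does not directly describe a clustering. The next lemma repairs this.

**Lemma 6** *From a plan of value $\Gamma$, one can sample in time polynomial in its size a solution with at most $k$ clusters and expected $d$-cost at most $(1+O(\epsilon))\Gamma$.*

**Proof.** Fix which parcels take part in which operations. Clients will travel up in seats and, after a match, down along slots.

For every edge and type, choose a map from the parcels at one end onto those at the other end, in the direction of travel. Choose it uniformly among the surjections whose fibers have size one or two, independently of the other maps. When two chunks have the same image, their seats are identified in a fixed way that preserves profiles. A seat may thus hold several clients. Every client ends at a close operation, and this defines the clusters.

Two invariants hold for all choices of the maps, because the maps preserve types.

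- A client on a seat with profile $a$ lies in the current block and is within $a(p)$ of every hub $p$ where $a$ is defined.
- A slot $(m,a)$ leads to a close operation with multiplier $m$, made in a block all of whose clients are within $a(p)$ of every such hub $p$.

Let $n(z)$ be the number of clients on a seat $z$. Suppose $z$ is matched at charge $m\delta_z$ and ends in the cluster $C_z$. Its clients are within $\delta_z$ of the center of $C_z$ and of every client in the closed chunk. Hence
$$\sum_{z\text{ matched}}\delta_z\,n(z)\,|C_z|\tag{7}$$
bounds the BkM cost. For MSkC, it bounds the cost of all pairs that involve a matched client.

Any other pair of clients in a cluster first enters a common chunk at a merge or in a fiber of size two. Its distance is then at most the part of the charge or toll that belongs to its pair of seats $z,z'$. That part must cover $n(z)n(z')$ pairs of clients. So it suffices to prove $\mathbb E[n(z)n(z')]\le1+O(\epsilon)$ for these pairs, and $\mathbb E[n(z)|C_z|]\le(1+O(\epsilon))m$ in (7).

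Apply the maps in $2D$ rounds: first the chunk maps from the bottom up, then the slot maps from the top down. Call seats and slots *positions*, identifying a matched seat with its slot. Empty seats and discarded slots are present from the start, and a position not affected by a round is its own image. In each round, a given position has two preimages with probability at most $\eta$. At the end, a close operation with multiplier $m$ owns exactly $m$ positions.

For two fixed positions, equal or not, the product of their numbers of preimages in one round has expectation at most $1+3\eta$. By independence and induction,
$$\mathbb E[n(z)n(z')]\le(1+3\eta)^D\tag{8}$$
at any time during the first $D$ rounds. This also applies to seats brought together by a fiber, since the fiber is independent of earlier rounds.

For a matched seat $z$, let $S$ be the set of positions after round $D$ that end at the same close operation as $z$. Condition on the route of $z$. The later rounds remain independent. Given the image of one position, any position has two preimages with probability at most $2\eta$, by symmetry. Tracing the $m$ final positions backwards gives $\mathbb E|S|\le m(1+2\eta)^D$.

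The set $S$ is independent of the first $D$ rounds, and $|C_z|=\sum_{z'\in S}n(z')$. So (8) gives $\mathbb E[n(z)|C_z|]\le m(1+3\eta)^{2D}$. Since $\eta D\le\epsilon$, the lemma follows. ■

### 5.2 Simple Plans Suffice

**Lemma 7** *There is a tame $\Lambda$ such that every layout has a $\Lambda$-simple plan of value at most $(1+O(\epsilon))\mathrm{OPT}(\hat d)$.*

**Proof.** Take a solution that is optimal for $\hat d$. We first describe the plan without rounding. A singleton cluster is closed, and for BkM matched, at its block of rank 0 without charge.

Let $C$ be a cluster with $s\ge2$ clients and $\hat d$-cost $s^2r$. For BkM, let $c$ be its center. A chosen block is *fine* if $\Delta_\Pi\le\epsilon r$, and *coarse* otherwise. By (6), $X$ is coarse.

**The home of $C$.** For BkM, start at the rank-0 block $\{c\}$. For MSkC, start at the lowest block containing more than $(1-\epsilon)s$ clients of $C$. Move up as long as the parent block is fine, and call the final block $U$ the *home*. Then
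$$r\le R\Delta_U/\epsilon,\qquad\text{and}\qquad\Delta_U\le4Rr/\epsilon\ \text{ if $U$ has positive rank.}\tag{9}$$
The first bound holds because $U=X$ or the parent of $U$ is coarse. The second is clear if $U$ is fine. Otherwise $U$ is the starting block for MSkC. Each client of $C\cap U$ then has at least $\epsilon s$ clients of $C$ outside its piece, so $s^2r\ge\epsilon s^2\Delta_U/(4R)$ by (6).

We close $C$ at the root of $T_U$ with a multiplier $m=(1+O(\epsilon))s$, specified below. Unneeded slots are discarded at once.

Each $x\in C\setminus U$ travels as a loose chunk. It meets a slot of $C$ at the lowest common ancestor of $x$ and the root of $T_U$. A hub shared by two leaves lies in every bag between them. The charge is therefore $m\,\hat d(x,y)$, where $y$ is any client of $U$. For either objective, this is at most $1+O(\epsilon)$ times the cost of the terms that join $x$ to $U$.

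**Inside the home, for BkM.** Let $m$ be the least multiplier that is at least $s$. The clients of $C\cap U$ travel loose to the root of $T_U$ and are matched there, at charge $2mA_U$ each. Either $U$ has rank 0 or it is fine, so the total is $O(\epsilon s^2r)$.

**Inside the home, for MSkC.** Here $U$ has positive rank. By (9) and $R\ge4/\epsilon^2$, the coarse blocks at or below $U$ have at most two different ranks.

For such a block $\Pi$ of positive rank and a hub $p$, possibly $*$, call $(\Pi,p)$ *heavy* if at least $\theta s$ clients of $C$ lie in chosen pieces of $\Pi$ whose profile is defined at $p$. There are at most $2\omega/\theta$ heavy pairs. For each, call the highest node of $T_\Pi$ whose bag contains $p$ *special*. The root of $T_U$ is also special.

Let $\mu$ be the largest power of two that is at most $\max\{1,\theta^2s/(3\omega P)\}$. At each special node, merge all the chunks of $C$ that have arrived. Before doing so, pad the number of not yet merged seats of each profile to a multiple of $\mu$. There are at most $3\omega/\theta$ special nodes, so at most $\theta s$ empty seats are added. Every chunk has at most $2s\le M\mu$ seats, so all types and merges are legal. Let $m$ be the least multiplier that is at least $s$ plus the number of empty seats.

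Each pair of seats is charged once, and at most $2A_U$. If $U$ is fine, the total is $O(\epsilon s^2r)$.

Otherwise, take distinct $x,y\in C\cap U$, and let $\Pi$ be the lowest coarse block containing both. If they lie in different pieces of $\Pi$, let $p$ be the hub that defines $\hat d(x,y)$. If they lie in the same piece, that piece is fine, and we let $p$ be its site.

If $(\Pi,p)$ is heavy, then $x$ and $y$ are merged in $T_\Pi$ while both profiles are still defined at $p$. Their charge is at most $\hat d(x,y)$ in the first case and $O(\epsilon r)$ in the second. Each $x$ has at most $2\omega\theta s$ partners $y$ for which $(\Pi,p)$ is not heavy, and at most $2\theta s^2$ pairs involve an empty seat. By (9), all these remaining pairs cost
$$O(\omega\theta s^2\cdot Rr/\epsilon)=O(\epsilon s^2r).$$

**Rounding.** On each edge, round chunk counts down and slot counts up to the nearest round number. At the parent, restore the original counts by padding and discarding. The toll is at most $2\eta A_\Pi t^2$ per chunk and edge.

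Inside its home, $C$ has at most $s$ loose chunks and $M$ merged ones, each crossing at most $D$ edges. By (9), their tolls are $O(\eta DM\cdot s^2Rr/\epsilon)=O(\epsilon s^2r)$. By (6), the tolls of a client outside the home are $O(\eta DR)$ times the charge of its match. The value of the plan is therefore as claimed.

**Simplicity.** Let $\Pi$ have positive rank. Call $C$ *active* in $\Pi$ if it is closed in $T_\Pi$ or has a slot or merged chunk there. We show that the sizes of all active clusters are within a tame factor of each other.

If $C$ is active, then $\Pi$ is at or above $U$, or it is below $U$ and at or above the block of a heavy pair. In either case $r\le R\Delta_\Pi/\epsilon$, and $\Pi$ contains the center $c$ (for BkM) or at least $\theta s$ clients of $C$ (for MSkC).

For a client $x$, let $\rho_\Pi(x)=\Delta_{\Pi'}$, where $\Pi'$ is the lowest block at or above $\Pi$ that contains $x$. For $x\in C$, put $\phi(x)=s\,\hat d(x,c)$ for BkM and $\phi(x)=\sum_{y\in C}\hat d(x,y)$ for MSkC. Removing $x$ from $C$ saves at least $\phi(x)$. We prove two bounds, with a tame factor $\Theta$.

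*Adding any client $x$ to an active $C$ costs at most $\Theta s\rho_\Pi(x)$.* For BkM it costs at most $(s+1)\hat d(x,c)+sr$, and (6) applies. For MSkC, some $y_0\in C\cap\Pi$ has $\phi(y_0)\le2sr/\theta$. By (6), $\hat d(x,y)\le16\kappa(\rho_\Pi(x)+R\,\hat d(y_0,y))$, and we sum over $y\in C$.

*Some $x\in C$ has $\phi(x)\ge s\rho_\Pi(x)/\Theta$.* If $\Pi$ is strictly above $U$, a slot of $C$ serves a client $x$ outside the piece of $\Pi$ that contains $U$. Then $\phi(x)\ge s\rho_\Pi(x)/(2R)$. Otherwise take $x$ with $\phi(x)\ge sr$. If $x\in\Pi$, then (9) gives $\phi(x)\ge\epsilon s\rho_\Pi(x)/(4R)$. If $x\notin\Pi$, then (6) gives $\phi(x)\ge\theta s\rho_\Pi(x)/R$.

Moving this client from one active cluster $C'$ to another active cluster $C$ cannot improve an optimal solution. Hence $|C'|\le\Theta^2|C|$.

Consequently, only a tame number of values of $\mu$ and $m$ occur in $T_\Pi$. The numbers of types and kinds at each of its nodes are then tame as well. The same holds at rank 0, because a non-singleton cluster closed there is active in the parent block. ■

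### 5.3 The Table

We compute a $\Lambda$-simple plan of minimum value over all layouts. Fix a block $\Pi$ and a class $Y$. A piece *uses* a region $K$ if the cell of $K$ meets the piece. The chosen pieces partition $\Pi$ exactly when every region whose cell meets $\Pi$ is used once.

A region is *shared* at a node $\nu$ of $T_\Pi$ if it is used both by a leaf in the subtree of $\nu$ and by a leaf outside it.

**Observation 4** *At most $\kappa\omega$ regions are shared at any node.*

If $K$ is shared, then its cell piece and some available zone piece using $K$ lie on opposite sides. Their sites are joined by a path inside $K$ that avoids $Y$ and has at most $\kappa$ edges. By Lemma 4, a tile of $K$ lies in the bag of $\nu$. Each tile lies in at most $\kappa$ regions.

Table entries have the form
$$\mathcal A[\Pi,Y,\nu,k',\mathcal S,\mathbf N].$$
The parameters describe a partial plan on the subtree of $\nu$, including the blocks chosen below it.

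- $k'$ is the number of close operations.
- $\mathcal S$ is the set of shared regions that are used by chosen pieces in the subtree. No region may be used twice, and a region whose pieces all lie in the subtree must be used exactly once.
- $\mathbf N$ lists at most $\Lambda$ types that leave $\nu$, each with its rounded count $N'$.

The entry stores the minimum value of such a partial plan, including the tolls for leaving $\nu$, or $\infty$ if there is none.

### 5.4 Computing Table Entries

Blocks are processed in order of increasing rank, and each tree from the leaves up. We first enumerate what arrives at $\nu$.

**Base case.** If $\Pi$ has rank 0, one loose chunk arrives.

**Leaves.** If $\nu$ is a piece $U$ that is not chosen, nothing arrives. If $U$ is chosen, take any entry at the root of $T_U$, for any class, and replace its profiles by $a_U$.

**Inner nodes.** Take one entry for each child, and restrict their profiles to the bag of $\nu$.

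In each case, reject the choices that violate the conditions on used regions. These conditions can be checked from the leaf's choice or from the children's sets $\mathcal S$.

Next, enumerate at most $\Lambda$ kinds of operation at $\nu$. Their multiplicities and the unrounded counts $N$ are the at most $2\Lambda$ variables of an integer program. Its constraints express conservation of every type, the rounding rules, and the required number of close operations. Its objective is the sum of charges and tolls.

Any feasible solution can be executed: pad, merge in order of increasing size, close, match, and discard. The program is solved in time $\Lambda^{O(\Lambda)}$ times a polynomial in its size [18]. The entry is the minimum, over all choices, of this optimum plus the entries used. The answer is the least entry at the root of $T_X$ with $k'\le k$ and $\mathbf N$ empty.

**Proof of Theorem 1.** By Lemmas 5 and 7, with probability at least $1/2$ the table yields a plan of value at most $(1+O(\epsilon))\mathrm{OPT}$. Lemma 6 turns it into a solution with at most $k$ clusters and expected cost at most $(1+O(\epsilon))\mathrm{OPT}$. Markov's inequality, applied to the excess over OPT, gives ratio $1+O(\epsilon)$ with constant probability. We rescale $\epsilon$ and repeat a constant number of times.

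It remains to bound the running time. A node has at most a tame multiple of $\log n$ possible types, and an operation involves a tame number of types. The number of round numbers up to $8n$ is a tame multiple of $\log^3n$. By Observations 3 and 4, the total time is
$$n^{O(1)}\,(2\log n)^{\Lambda'}$$
for some tame $\Lambda'$.

Recall that $B=O((\log^*n/\epsilon)^2)$. If $\log^*n\le1/\epsilon$, then $\Lambda'$ is bounded by a function of $\epsilon$, and the second factor is at most $f(\epsilon)\,n$. Otherwise $B=O((\log^*n)^4)$. A tower of constant height in this quantity is $O(\log\log n)$, so the second factor is $n^{o(1)}$. ■

## 6 Conclusion

We have shown that MSkC and BkM admit randomized approximation schemes in minor-free graphs, for arbitrary $k$, with a polynomial running time whose degree does not depend on $\epsilon$.

The dependence on $\epsilon$ is a tower of constant height, and it would be valuable to reduce it and to remove the randomness. Our argument for BkM opens several clusters at one center. It therefore does not cover the variant in which centers must be distinct, or the variant with a separate set of facilities. We also do not know whether the exact algorithm of [4] for the line extends to trees.
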